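# Random Projections Attain the Computational Limit of Locally Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ε-locally private mean estimation when the inputs come from an arbitrary finite set $K\subset\mathbb R^d$. This is the same as answering an arbitrary workload of linear queries. For the Euclidean ball, random projections give a fast algorithm whose error is within $1+o(1)$ of the optimum. We determine how close an efficient algorithm can come on a general domain. The answer is an explicit factor $\rho(\varepsilon)$, which tends to $\pi/2$ as $\varepsilon\to0$ and grows like $e^\varepsilon/(8\varepsilon)$. The ProjUnit algorithm, run in an ellipsoid enclosing $K$, is within $(1+o(1))\rho(\varepsilon)$ of the best protocol on every domain of large effective dimension, even if that protocol is biased and interactive. Our main theorem is that no polynomial-time algorithm improves this factor. It holds for every $\varepsilon>0$ under the Exponential Time Hypothesis, and for $\varepsilon\le3/2$ under $\mathrm P\ne\mathrm{NP}$.

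## 1 Introduction

Suppose that $n$ devices hold vectors $v_1,\dots,v_n$ from a known set $K\subset\mathbb R^d$, and an untrusted server wants their mean $\mu$. In federated learning $K$ is a ball of clipped gradients. For histograms it is the vertex set of a simplex. For marginals, range queries or any other workload, it is the set of columns of the query matrix.

We allow protocols with public coins, many rounds and biased estimates. A protocol is *ε-locally differentially private* (ε-LDP) if its transcript $\mathcal T$ is ε-differentially private in each user's input. Grouping the message probabilities by sender shows that the transcript then has a density
$$\prod_{i=1}^n f_i(\mathcal T,v_i),\qquad f_i(\mathcal T,v)\le e^\varepsilon f_i(\mathcal T,v')\quad\text{for all }v,v'\in K.\tag{1}$$
Our benchmark is the best error constant among all such protocols:
$$\mathsf{OPT}(K)=\liminf_{n\to\infty}\ n\cdot\inf_{\text{protocols}}\ \max_{v_1,\dots,v_n\in K}\mathbb E\|\hat\mu-\mu\|^2 .$$

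Two domains are well understood. On the sphere, PrivUnit [BDFKR18] is the best unbiased one-round protocol [AFT22]. Asi, Feldman, Nelson, Nguyen and Talwar [AFNNT23] showed that their ProjUnit algorithm matches it up to $1+o(1)$ with little computation and communication. On the simplex, subset selection plays the role of PrivUnit [YB18]. The experiments in [AFNNT23] show that constant factors matter in practice, and the values of ε they describe as typical range from 4 to 12.

Much less is known for general $K$. Edmonds, Nikolov and Ullman [ENU20] and Nikolov and Tang [NT24] characterize the error of non-interactive protocols by factorization norms. These results lose constant or logarithmic factors and are tight only for small ε. Optimal channels can be described by linear programs of exponential size [KOV16]. McKenna, Maity, Mazumdar and Miklau [MMMM20] pose the problem of finding the best protocol for a given workload, and approach it by non-convex local search with no approximation guarantee. This leaves open whether "fast and optimal" is possible on every domain and, if it is not, how much must be lost.

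The closest hardness result is due to Ravi [Rav26]. For maximizing the mutual information of one private report, he obtains an algorithm and an NP-hardness threshold that both tend to $2/\pi$ as $\varepsilon\to0$, using the little Grothendieck problem [BRS17]. That argument does not give matching bounds at a fixed ε. It also does not apply to mean estimation. One informative test is enough to make the mutual information large, whereas a mean estimator must be informative in all directions at once.

### 1.1 Contributions

We find the exact approximation threshold at every privacy level. Throughout, $g$ is a standard normal variable and $\lambda=e^\varepsilon-1$. Define $a>0$, $b$ and $\rho$ by
$$a=\lambda\,\mathbb E(g-a)_+,\qquad b=\sinh(\varepsilon/2),\qquad \rho(\varepsilon)=b^2/a^2 .\tag{2}$$
The first equation has a unique solution because its right side is positive and decreasing in $a$.

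| ε | $\to0$ | 1 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho(\varepsilon)$ | $\pi/2$ | 1.72 | 5.7 | 518 | $\sim e^\varepsilon/(8\varepsilon)$ |

*Table 1: The best approximation factor achievable in polynomial time (rounded).*

Following [NT24], let $\Gamma(K)$ be the least Frobenius norm $\|A\|_F$ for which $K$ lies in some ellipsoid $c+AB_2^d$. Let $r(K)$ be the circumradius of $K$, and call $d_{\rm eff}(K)=\Gamma(K)^2/r(K)^2$ its *effective dimension*. For a ball or a regular simplex this is the usual dimension.

**Theorem 1.** *For every finite $K$ and every $k\ge2$, ProjUnit with $k$-dimensional messages (Algorithms 1 and 2) is ε-LDP and unbiased, and*
$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{\Gamma(K)^2}{na^2}\Big(1+\frac{a^2+1}{k-1}\Big).$$
*Moreover,*
$$\frac{\Gamma(K)}b-r(K)\ \le\ \sqrt{\mathsf{OPT}(K)}\ \le\ \frac{\Gamma(K)}a.\tag{3}$$

The ellipsoid is found by semidefinite programming. So an efficient algorithm has approximation factor $(1+o(1))\rho(\varepsilon)$ as $k$ and $d_{\rm eff}$ grow. In high dimension, the upper end of (3) is the error of PrivUnit on the sphere, and the lower end is that of subset selection on the simplex.

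Theorem 1 combines known techniques and keeps track of their constants. Our main result is that the two ends of (3) cannot be told apart efficiently.

**Theorem 2.** *Fix $\varepsilon,\eta>0$. The input is a list $K$ of rational vectors, of total length $S$, with $d_{\rm eff}(K)\ge1/\eta$. Consider the problem of distinguishing two cases.*

- ***As easy as the simplex:*** *some unbiased ε-LDP randomizer has variance at most $(1+\eta)\Gamma(K)^2/b^2$ on every input.*
- ***As hard as the ball:*** *$\mathsf{OPT}(K)\ge(1-\eta)\Gamma(K)^2/a^2$.*

*Under the Exponential Time Hypothesis (ETH), this problem cannot be solved in time $S^{(\log S)^{1-c}}$ for any $c>0$. If $\varepsilon\le3/2$, it cannot be solved in polynomial time unless $\mathrm P=\mathrm{NP}$.*

Hence $\mathsf{OPT}$ is hard to approximate within any constant below $\rho(\varepsilon)$. The same holds for the best worst-case error of unbiased one-round protocols. In Section 4 we deduce that every efficient general-purpose protocol actually incurs this loss on some domains. At $\varepsilon=10$, its error there is over 500 times larger than necessary.

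The factor has a simple explanation. A private message can shift the conditional mean of a unit-variance linear statistic by at most $a$ if the statistic is Gaussian. If the statistic takes two suitable values, the shift can be $b$. We therefore construct domains whose relevant statistics are all nearly Gaussian when a formula is unsatisfiable. When the formula is satisfiable, the whole domain decomposes into nearly two-valued statistics.

Two ideas make this possible. First, if a space of tensors is far from all product tensors, then every Gaussian polynomial with coefficients in that space is nearly normal. In contrast, the powers of a single vector give polynomials with essentially any distribution. Second, the reduction must output an average over satisfying assignments without knowing one. We secret-share the assignment so that this average does not depend on it.

These ideas have antecedents. The first joins the fourth moment phenomenon [NP05, PT05] to the hardness of finding product states [ABDFS09, CD10, HM13]. That hardness was applied to hypercontractive norms in [BBHKSZ12] and to integrality gaps in [HNW19]. The second comes from zero-knowledge PCPs and private circuits [DFKNS92, ISW03]. Broadbent and Grilo [BG20] use local simulation in a similar way for the consistency of density matrices.

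Our results have three limits. They concern explicitly listed domains and a large number of users. The matching upper bound needs large effective dimension. For $\varepsilon>3/2$ we prove hardness only under ETH.

## 2 ProjUnit for arbitrary domains

In this section we prove Theorem 1. Fix an ellipsoid $c+AB_2^d\supseteq K$ with $\|A\|_F=\Gamma(K)$. It can be computed to any accuracy by minimizing $\operatorname{tr}X$ subject to
$$\begin{pmatrix}X&v-c\\(v-c)^\top&1\end{pmatrix}\succeq0\qquad(v\in K),$$
and taking $A=X^{1/2}$. We use PrivUnitG [AFT22] with the parameters in Appendix A. On a unit vector it is ε-LDP and unbiased, with covariance exactly $I/a^2$. Let $\nu_k$ be the expected norm of a standard Gaussian vector in $\mathbb R^k$.

> **Algorithm 1: ProjUnit in an ellipsoid (client).**
> 1. Given $v\in K$, find a unit vector $u\in\mathbb R^{d+1}$ with $v=c+A\,u[1{:}d]$.
> 2. Using public coins, draw a fresh $W\in\mathbb R^{k\times(d+1)}$ with i.i.d. $N(0,1)$ entries.
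> 3. Send $z=\mathrm{PrivUnitG}(Wu/\|Wu\|)$.

> **Algorithm 2: ProjUnit in an ellipsoid (server).**
> Return $\hat\mu=c+\frac1{n\nu_k}A\sum_i(W_i^\top z_i)[1{:}d]$.

All our statistical lower bounds come from the next lemma. It is a van Trees argument in the manner of [GL95, BCÖ20], and is proved in Appendix B.

**Lemma 3.** *Let $\omega$ be a random element of a finite set $\Omega$. Let $v_\omega\in K$ and $s_\omega\in\mathbb R^d$, with $\mathbb Es_\omega=0$ and $\|s_\omega\|\le L$. Put $\alpha=\mathbb E\langle s_\omega,v_\omega\rangle$, and suppose that*
$$\|\mathbb E f(\omega)s_\omega\|\le\kappa\,\mathbb Ef(\omega)\quad\text{for all }f:\Omega\to[1,e^\varepsilon].\tag{4}$$
*For every $n$ and $\sigma\in(0,1)$ there is an explicit distribution on $K^n$ under which every ε-LDP protocol satisfies*
$$\sqrt{n\,\mathbb E\|\hat\mu-\mu\|^2}\ \ge\ \frac{\alpha}{\kappa/(1-\sigma)+\pi dL/(\sigma\sqrt n)}-r(K).$$
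*In particular, $\sqrt{\mathsf{OPT}(K)}\ge\alpha/\kappa-r(K)$.*

*Proof of Theorem 1.* Privacy is inherited from PrivUnitG, since $W$ is independent of the input. Let $y=Wu$ and $W'=W(I-uu^\top)$, which are independent. Given $W$, the vector $W^\top z$ has covariance $W^\top W/a^2$ and mean
$$\|y\|u+W'^\top y/\|y\|.$$
The last summand has law $N(0,I-uu^\top)$ and is independent of $y$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|y\|\le1$, and hence $\nu_k^2\ge k-1$. So $W^\top z/\nu_k$ has mean $u$ and covariance at most $\frac{k/a^2+1}{k-1}I$. Applying $A$ and averaging over users gives the error bound. Letting $k\to\infty$ gives the upper bound in (3).

For the lower bound, take any distribution on $K$, with covariance $C$. Set $s=C^{-1/2}(v-\mathbb Ev)$, with the inverse taken on the range of $C$. Then $\alpha=\operatorname{tr}C^{1/2}$ and $\operatorname{Cov}(s)\preceq I$. If $f$ takes values in $[1,e^\varepsilon]$ and has mean $\bar f$, then
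$$\|\mathbb Efs\|^2\le\operatorname{Var}f\le(e^\varepsilon-\bar f)(\bar f-1)\le b^2\bar f^2 .$$
Thus Lemma 3 applies with $\kappa=b$. By the duality theorem of [NT24], the supremum of $\operatorname{tr}C^{1/2}$ over distributions on $K$ equals $\Gamma(K)$. ∎

## 3 A framework for hard domains

We first isolate two properties that make a reduction produce hard domains, and then give two instantiations. From now on ε is fixed, $\delta$ is a small rational constant, and constants in $O(\delta)$ depend only on ε. A finite set or multiset $\Omega$ carries the uniform probability measure. Norms and inner products of functions are taken in $L^2(\Omega)$.

A *δ-reduction* maps a 3-CNF formula $\Psi$ to the following data:

- a finite set $\Omega$ and a subset $\Omega_0$;
- a rational kernel $\Sigma$ on $\Omega\times\Omega$;
- a rational linear map $\Lambda$ on $L^2(\Omega)$, with $\|\Lambda\|\le1$, whose range consists of mean-zero functions.

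It must have two properties.

1. **Two-valued decomposition.** If $\Psi$ is satisfiable, there is a finitely supported random pair of functions $F:\Omega\to\mathbb R$ and $H:\Omega\to\{e^{\varepsilon/2},-e^{-\varepsilon/2}\}$ with
$$\Sigma(\omega,\omega')=\mathbb EF(\omega)F(\omega'),\qquad\|F\|\le1+\delta,\qquad\mathbb E\langle1_{\Omega_0}F,\Lambda F\rangle\ge1-3\delta .$$
In addition, every $\omega\in\Omega_0$ satisfies
$$\mathbb E(F(\omega)-H(\omega))^2\le4\delta^2,\qquad|\mathbb EH(\omega)|\le2\delta,\qquad\|\Sigma(\omega,\cdot)\|\le\delta .$$

2. **Gaussian tails.** If $\Psi$ is unsatisfiable, every unit $\theta\in L^2(\Omega)$ satisfies
$$\mathbb E_\omega\big((\Lambda\theta)(\omega)-a\big)_+\le\mathbb E(g-a)_++2\delta .$$

**Theorem 4.** *From the output of a δ-reduction one can, in polynomial time, either conclude correctly that $\Psi$ is unsatisfiable, or construct a domain $K$ in the $d$-dimensional Euclidean space $L^2(\Omega)$ with $r(K)\le\delta$ and $\Gamma(K)=1\pm O(\delta)$ for which the following hold.*

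*(i) If $\Psi$ is satisfiable, some unbiased ε-LDP randomizer on $K$ has variance at most $1/b^2+O(\delta)$ on every input.*

*(ii) If $\Psi$ is unsatisfiable and $n\ge d^3/\delta^4$, every ε-LDP protocol has $n\,\mathbb E\|\hat\mu-\mu\|^2\ge1/a^2-O(\delta)$ under the distribution of Lemma 3.*

*Proof.* Let $v_\omega=1_{\Omega_0}(\omega)\,\Sigma(\omega,\cdot)$ and $K=\{v_\omega:\omega\in\Omega\}$. Define $s_\omega$ by $\langle s_\omega,\theta\rangle=(\Lambda\theta)(\omega)$. Then $\mathbb Es_\omega=0$, $\operatorname{Cov}(s_\omega)\preceq I$ and $\|s_\omega\|\le\sqrt d$.

The algorithm checks that all $\|v_\omega\|\le\delta$ and that $\alpha=\mathbb E_\omega\langle s_\omega,v_\omega\rangle\ge1-3\delta$. If a check fails, it declares $\Psi$ unsatisfiable. This is correct by Property 1, because $\alpha=\mathbb E\langle1_{\Omega_0}F,\Lambda F\rangle$ for satisfiable $\Psi$.

*Part (i).* A user fixes an index $\omega$ of her vector. Write $\bar H=\mathbb EH$ and $b'=b/(1+2\delta e^{\varepsilon/2})$, and define the random weight
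$$f_\omega=1+b'\,1_{\Omega_0}(\omega)\big(H(\omega)-\bar H(\omega)\big).$$
It has mean 1. It lies between $1-be^{-\varepsilon/2}=(1+e^{-\varepsilon})/2$ and $1+be^{\varepsilon/2}=(1+e^\varepsilon)/2$, and these two numbers have ratio $e^\varepsilon$.

Let $R_1(\omega)$ draw $(F,H)$ from its law reweighted by $f_\omega$ and output $(F-\mathbb EF)/b'$, where $\mathbb E$ still refers to the original law. This randomizer is ε-LDP. Its variance is at most $(1+\delta)^2/b'^2$, and its mean is
$$w_\omega=1_{\Omega_0}(\omega)\,\mathbb E\big[(H(\omega)-\bar H(\omega))F\big].$$

It remains to remove the bias. We have $v_\omega-w_\omega=\mathbb E[\zeta_\omega F]$, where
$$\zeta_\omega=1_{\Omega_0}(\omega)\big(F(\omega)-H(\omega)+\bar H(\omega)\big),\qquad\mathbb E\zeta_\omega^2\le16\delta^2 .$$
The linear map $\zeta\mapsto\mathbb E[\zeta F]$ has Hilbert–Schmidt norm $(\mathbb E\|F\|^2)^{1/2}\le1+\delta$. So the vectors $v_\omega-w_\omega$ lie in a centered ellipsoid of Frobenius norm $O(\delta)$. Theorem 1 gives an ε-LDP randomizer $R_2$ with mean $v_\omega-w_\omega$ and second moment $O(\delta^2)$. It also follows that $\|w_\omega\|=O(\delta)$, so $R_1$ has second moment at most $1/b^2+O(\delta)$.

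Now output $R_1/(1-\delta)$ with probability $1-\delta$, and $R_2/\delta$ otherwise. The result is ε-LDP and exactly unbiased, with second moment at most $1/b^2+O(\delta)$.

*Part (ii).* Let $\kappa=a+2\lambda\delta$, and let $Y=\langle s_\omega,\theta\rangle$ for a unit vector $\theta$. Property 2 and (2) give $\lambda\mathbb E(Y-\kappa)_+\le\lambda\mathbb E(Y-a)_+\le\kappa$. For $f:\Omega\to[1,e^\varepsilon]$ we therefore have
$$\mathbb E[f\cdot(Y-\kappa)]\le\mathbb E(Y-\kappa)+\lambda\,\mathbb E(Y-\kappa)_+\le0 .$$
This proves (4). Apply Lemma 3 with $\sigma=\delta$ and $L=\sqrt d$.

*The value of Γ.* If $v_\omega=c+Au_\omega$ with $\|u_\omega\|\le1$, then $\alpha=\mathbb E\langle A^\top s_\omega,u_\omega\rangle\le\|A\|_F$. Hence $\Gamma(K)\ge1-3\delta$. For satisfiable $\Psi$, part (i) and (3) give $\Gamma(K)\le1+C_\varepsilon\delta$ for a constant $C_\varepsilon$. As a last check, the algorithm computes $\Gamma(K)$ to within δ and declares $\Psi$ unsatisfiable if the result exceeds $1+(C_\varepsilon+1)\delta$. ∎

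Theorem 2 rests on the following two propositions, in which $m$ is the number of clauses of $\Psi$.

**Proposition 5.** *For every ε and δ there is a δ-reduction running in time $2^{\tilde O(\sqrt m)}$.*

**Proposition 6.** *For $\varepsilon\le3/2$ and every δ there is a δ-reduction running in polynomial time.*

*Proof of Theorem 2.* Apply Theorem 4 with δ small in terms of ε and η. The problem is invariant under scaling, so we may list each $v_\omega$ by its rational values on $\Omega$. Proposition 6 gives the second claim. By Proposition 5, an algorithm with running time $S^{(\log S)^{1-c}}$ would decide 3-SAT in time $2^{o(m)}$. This contradicts ETH by the sparsification lemma [IPZ01]. ∎

### 3.1 Hiding the satisfying assignment

Both reductions need a constraint graph whose solutions have computable local statistics. In a constraint graph, each edge lists the allowed pairs of colors for its endpoints. The graph is *γ-unsatisfiable* if every coloring violates at least a γ fraction of the edges.

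**Lemma 7.** *Fix $h\ge2$. In polynomial time one can map $\Psi$ to a constraint graph $G=(V,E)$ of bounded degree, over a fixed alphabet $\mathcal C$, with $m\le|V|\le m\operatorname{polylog}m$. The vertices are covered by $O(|V|)$ groups of bounded size. Call $U\subseteq V$ sparse if it has fewer than $h$ vertices in each group. Then:*

*(a) If $\Psi$ is unsatisfiable, $G$ is γ-unsatisfiable for a constant $\gamma=\gamma(h)>0$.*

*(b) If $\Psi$ is satisfiable, there is a random satisfying coloring τ with the following property. For every sparse $U$, the probability of any given value of $\tau|_U$ can be computed in polynomial time without a satisfying assignment. If $U$ meets $j$ groups, this probability is at most $2^{-j}$.*

*Proof.* By the quasilinear PCP theorem [Din07] and standard gadgets, we may replace $\Psi$ by a formula with between $m$ and $m\operatorname{polylog}m$ clauses, three distinct variables per clause, and boundedly many occurrences of each variable. The new formula is satisfiable if $\Psi$ is. Otherwise every assignment falsifies a constant fraction of its clauses.

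Work over $\mathbb F_2$, and represent each variable as a sum of $h$ *share* bits. Consider a clause $C$. For its $i$-th literal, let $y_{i,1},\dots,y_{i,h}$ be the shares of the variable, with the first share flipped if the literal is positive. These bits sum to 1 exactly when the literal is false. So $C$ holds if and only if
$$\sum_{J\in[h]^3}z_J=0,\qquad\text{where }z_J=y_{1,J_1}y_{2,J_2}y_{3,J_3}.$$
For this clause, introduce a *mask* bit $t_{JJ'}=t_{J'J}$ for each pair $J\ne J'$, with the equations
$$\sum_{J'\ne J}t_{JJ'}=z_J\qquad(J\in[h]^3).\tag{5}$$
The complete graph is connected, so (5) is solvable in the masks exactly when $\sum_Jz_J=0$.

The vertices of $G$ are the pairs $(C,J)$. A color assigns values to the $h^3+2$ bits in the corresponding equation. Two vertices are adjacent if they have a bit in common. The edge requires that they agree on their common bits and that both equations hold. There is one group for each variable, consisting of the vertices of all clauses that contain it.

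For (a), take any coloring and read each bit from one vertex that contains it. If no violated edge touches a vertex of $C$, the values read satisfy (5), so $C$ holds. Therefore a constant fraction of the clauses touch violated edges.

For (b), fix a satisfying assignment. Choose its shares uniformly at random, and then choose the masks uniformly subject to (5). A sparse set $U$ sees fewer than $h$ shares of each variable, so the shares it sees are independent uniform bits.

The set $U$ also omits a vertex of every clause. Given all the shares, any values of the masks seen by $U$ that satisfy the equations of $U$ extend to a full solution. Indeed, the remaining equations of each clause form a system like (5) on the omitted vertices, with right sides summing to zero. So the masks seen by $U$ are uniform subject to the equations of $U$. These equations are independent, because each contains a mask leading to an omitted vertex.

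Consequently, every consistent coloring of $U$ that satisfies its equations has probability $2^{|U|-\#\{\text{bits seen by }U\}}$, and every other coloring has probability 0. Finally, $U$ sees at least $|U|$ masks and at least $j$ shares, which gives the bound $2^{-j}$. ∎

This formula can be evaluated whether or not $\Psi$ is satisfiable. When a reduction below defines $\Sigma$ or $\Omega_0$ through an expectation over τ, it uses the formula in both cases.

### 3.2 Hard domains using Gaussian polynomials

In this section we prove Proposition 5. Here $o(1)$ refers to $m\to\infty$, and we pad $\Psi$ so that $m$ is large. We use the following known result.

**Theorem 8** ([CD10, §§3–4]; [HM13, Protocol 2 and Lemmas 5–7]). *Fix $\gamma,\beta>0$, an alphabet $\mathcal C$ and a degree bound. Given a constraint graph, there is a computable $\ell=\Theta(\sqrt{|V|})$ for which the following holds, where $\mathbb R^N=(\mathbb R^{V\times\mathcal C})^{\otimes\ell}$. In time $\operatorname{poly}(N)$ one can compute a rational symmetric matrix $0\preceq M\preceq I$ on $\mathbb R^N\otimes\mathbb R^N$ such that:*

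*(a) For every satisfying coloring τ, the unit vector $x_0=\big(|V|^{-1/2}\sum_{w\in V}e_{(w,\tau(w))}\big)^{\otimes\ell}$ has $\langle x_0^{\otimes2},Mx_0^{\otimes2}\rangle\ge1-o(1)$.*

*(b) If the graph is γ-unsatisfiable, then $\langle y\otimes z,M(y\otimes z)\rangle\le\beta$ for all unit vectors $y,z$.*

Concretely, $M$ is the acceptance operator of the Chen–Drucker verifier, converted to two provers by Harrow and Montanaro's protocol and repeated a constant number of times. The graph is first made regular by adding trivial loops. The entries of $M$ are rational because all the tests are built from swaps, coordinate projections and projections onto uniform vectors.

**Parameters.** Let $\chi:\mathbb R\to\{e^{\varepsilon/2},-e^{-\varepsilon/2}\}$ be the nondecreasing step function with $\Pr[\chi(g)>0]=1/(e^\varepsilon+1)$. Then $\chi(g)$ has mean 0 and variance 1. Choose a combination of Hermite polynomials $p=\sum_{k=1}^Dc_k\mathrm{He}_k$, with rational coefficients, such that $\mathbb E(p(g)-\chi(g))^2\le\delta^2$.

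Call a real random variable *Q-normal* if its first $Q$ moments are within $1/Q$ of those of $g$. Choose $Q\ge2D$ so large that every $Q$-normal $Y$ satisfies
$$\mathbb E(p(Y)-\chi(Y))^2\le4\delta^2,\qquad|\mathbb E\chi(Y)|\le\delta,\qquad\mathbb E(Y-a)_+\le\mathbb E(g-a)_++\delta.\tag{6}$$
Such a $Q$ exists by the method of moments: any sequence of $Q$-normal variables with $Q\to\infty$ converges in law to $g$, and each of its moments is eventually bounded.

Let β be small in terms of $Q$ and $D$, as required by Lemma 9 below. Choose $j$ with $(1-\beta)^j\le\delta$. Apply Lemma 7 with $h=2Q+1$, and then Theorem 8.

**A random vector with computable moments.** Call a tuple in $V^\ell$ *spread* if no group contains three of its entries, counted with multiplicity. The fraction of tuples that are not spread is $O(\ell^3/|V|^2)=o(1)$. Let $\mathcal G$ be a set of spread tuples whose size is the largest possible perfect square, so that the normalization below is rational. With τ as in Lemma 7(b), put
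$$x=|\mathcal G|^{-1/2}\sum_{(w_1,\dots,w_\ell)\in\mathcal G}\ \bigotimes_{i=1}^\ell e_{(w_i,\tau(w_i))}.$$
A monomial of degree at most $Q$ in $x$ involves at most $2Q$ vertices of any group. So Lemma 7(b) computes all moments of $x$ up to degree $Q$.

The vector $x$ has unit norm and $\langle x,x_0\rangle=1-o(1)$. If $x'$ is an independent copy, $\langle x,x'\rangle$ is the fraction of tuples in $\mathcal G$ on which the two colorings agree. A spread tuple meets at least $\ell/2$ groups. Therefore
$$\langle x^{\otimes2},Mx^{\otimes2}\rangle\ge1-o(1),\qquad0\le\langle x,x'\rangle\le1,\qquad\mathbb E\langle x,x'\rangle\le2^{-\ell/2}.\tag{7}$$

**The reduction.** Let $\Omega\subset\mathbb Q^N$ be a multiset of size $\operatorname{poly}(N)$ that has the moments of $N(0,I_N)$ up to degree $2QD$ (Lemma 10). Set
$$F(\omega)=p(\langle x,\omega\rangle),\qquad H(\omega)=\chi(\langle x,\omega\rangle),\qquad\Sigma(\omega,\omega')=\mathbb E_xF(\omega)F(\omega').$$
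Let $\Omega_0$ be the set of ω for which $\|\Sigma(\omega,\cdot)\|\le\delta$ and the random variable $\langle x,\omega\rangle$ is $Q$-normal. Both $\Sigma$ and $\Omega_0$ are determined by the computed moments.

For a symmetric tensor $T$ of order $k$, let $I_k(T)$ be the associated Hermite polynomial in ω. It is defined by linearity from $I_k(y^{\otimes k})=\mathrm{He}_k(\langle y,\cdot\rangle)$ for unit $y$. For $k,k'\le D$ we have
$$\langle I_k(T),I_{k'}(T')\rangle=1_{k=k'}\,k!\,\langle T,T'\rangle .$$
Let $M_{12}$ denote $M$ acting on the first two indices of a tensor. Define $\Lambda_0$ by
$$\Lambda_0I_1(T)=I_1(T),\qquad\Lambda_0I_k(T)=I_k(\operatorname{Sym}M_{12}T)\quad(2\le k\le D),$$
and let it vanish on the orthogonal complement of these polynomials. Then $0\preceq\Lambda_0\preceq I$, and its range consists of mean-zero functions. The reduction outputs $\Lambda=\Lambda_0^j$.

The heart of the analysis is the following lemma. Let $\mathcal V$ be the span of the eigenvectors of $\Lambda_0$ with eigenvalue at least $1-\beta$.

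**Lemma 9.** *If $\Psi$ is unsatisfiable and β is small enough in terms of $Q$ and $D$, then every unit $Y\in\mathcal V$ is $Q$-normal as a random variable on $\Omega$.*

*Proof.* Write $Y=\sum_{k=1}^DI_k(T_k)$, so that $\sum_kk!\|T_k\|^2=1$. Since $\Lambda_0$ preserves each degree, each summand lies in $\mathcal V$. Hence $\langle T_k,(I-M_{12})T_k\rangle\le\beta$ for $k\ge2$.

We first show that every flattening of $T_k$ into a matrix has operator norm at most $2\sqrt\beta$. Let $A$ and $B$ be unit tensors of orders $i$ and $k-i$, where $1\le i<k$. Let $M'$ be $M$ acting on the first index of $A$ and the first index of $B$. By the symmetry of $T_k$,
$$\|(I-M')T_k\|^2\le\langle T_k,(I-M')T_k\rangle\le\beta .$$
Take singular value decompositions of $A$ and $B$ that separate the first index from the others. They express $\langle A\otimes B,M'(A\otimes B)\rangle$ as a convex combination of numbers $\langle y\otimes z,M(y\otimes z)\rangle$ with $y,z$ unit vectors. So $\|M'(A\otimes B)\|^2\le\beta$ by Theorem 8(b), and
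$$\langle T_k,A\otimes B\rangle=\langle T_k,M'(A\otimes B)\rangle+\langle(I-M')T_k,A\otimes B\rangle\le2\sqrt\beta .$$

Now let $q\le Q$. The moment $\mathbb EY^q$ equals its value under the Gaussian measure. Wick's formula [Jan97, Theorem 3.12] writes it as a sum over diagrams. A diagram chooses a tensor $T_k$ for each of the $q$ factors, and a perfect matching of all their indices in which no tensor is matched to itself. Its value is the resulting full contraction.

Consider first the diagrams in which every connected component has exactly two tensors. For each pairing of the $q$ factors, they contribute $(\sum_kk!\|T_k\|^2)^{q/2}=1$. Their total is therefore $\mathbb Eg^q$.

In any other diagram, some tensor has two distinct neighbors. Contract it with one of them. This uses a nonempty proper subset of its indices, so the result has Frobenius norm at most $2\sqrt\beta$. Then absorb the remaining tensors one at a time, along all shared indices. Each has Frobenius norm at most 1, so by Cauchy–Schwarz the norm does not increase. The diagram thus has absolute value at most $2\sqrt\beta$.

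The number of diagrams is bounded in terms of $Q$ and $D$. For small β we conclude that $|\mathbb EY^q-\mathbb Eg^q|\le1/Q$. ∎

*Proof of Proposition 5.* The running time is $\operatorname{poly}(N)=2^{\tilde O(\sqrt m)}$.

*Gaussian tails.* For unit θ, the choice of $j$ puts $\Lambda\theta$ within δ of $tY$, for some $t\in[0,1]$ and some unit $Y\in\mathcal V$. Since $a>0$, we have $(tY-a)_+\le(Y-a)_+$ pointwise. Lemma 9 and (6) now give Property 2.

*Two-valued decomposition.* We have $\|F\|=(\mathbb Ep(g)^2)^{1/2}\in[1-\delta,1+\delta]$. The three conditions on points of $\Omega_0$ follow from its definition and (6). By (7), for $1\le k\le Q$,
$$\mathbb E_\omega\big(\mathbb E_x\mathrm{He}_k(\langle x,\omega\rangle)\big)^2=k!\,\mathbb E\langle x,x'\rangle^k=o(1),$$
$$\mathbb E_\omega\|\Sigma(\omega,\cdot)\|^2=\mathbb E\Big(\sum_kc_k^2\,k!\,\langle x,x'\rangle^k\Big)^2=o(1).$$
Each polynomial $t^q-\mathbb Eg^q$ is a fixed combination of $\mathrm{He}_1,\dots,\mathrm{He}_q$. So Markov's inequality shows that $\Omega_0$ has measure $1-o(1)$. Since $\mathbb E_\omega F^4=\mathbb Ep(g)^4$ is a constant, $\|F-1_{\Omega_0}F\|=o(1)$.

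Finally, $F=\sum_kc_kI_k(x^{\otimes k})$, so (7) gives $\langle F,(I-\Lambda_0)F\rangle=o(1)$. Hence $\|F-\Lambda F\|\le j\|(I-\Lambda_0)F\|=o(1)$, and
$$\mathbb E\langle1_{\Omega_0}F,\Lambda F\rangle\ge(1-\delta)^2-o(1)\ge1-3\delta .\qquad∎$$

### 3.3 NP-hard domains using parallel repetition

We now prove Proposition 6. We combine Lemma 7 with smooth parallel repetition [Kho02] and the linear-subspace reductions of [GRSW16, BRS17]. This construction only forces the statistics to be *scale mixtures* of Gaussians. For $\varepsilon\le3/2$ that is enough, by Lemma 11.

**Parameters.** Choose a rational $y\ge1$ within δ of $e^{\varepsilon/2}$. Let $\Xi$ be a finite multiset in which a $1/(1+y^2)$ fraction of the entries equal $y$ and the rest equal $-1/y$. Its mean is 0 and its variance is 1.

For independent centered variables $X_i$ with total variance $\sigma^2$, the $L^1$ Berry–Esseen theorem [CGS11] bounds the Wasserstein distance between $\sum_iX_i$ and $\sigma g$ by $O(\sum_i\mathbb E|X_i|^3/\sigma^2)$. So there is $\beta>0$ such that, in any dimension, a vector ξ with i.i.d. entries from $\Xi$ satisfies
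$$\mathbb E(\langle q,\xi\rangle-a)_+\le\mathbb E(\|q\|g-a)_++\delta\qquad\text{whenever }\|q\|_\infty\le\beta.\tag{8}$$

Take $G$ from Lemma 7 with $h=5$. In its edge–vertex game, one player receives a random edge and must color it legally. The other receives a random endpoint of that edge and must give it the same color. If $\Psi$ is unsatisfiable, the value of this game is at most $1-\gamma/2$. By the parallel repetition theorem [Raz98], there is a constant $t$ for which the $t$-fold repetition then has value below $\delta^4\beta^2/128$. Put $\Delta=|\mathcal C|^t$, and let $\ell$ be a sufficiently large constant.

**The reduction.** A *label* of a tuple $e\in E^\ell$ is an element of $\mathcal L=(\mathcal C^2)^\ell$. A random *view* $w$ of $e$ is obtained by choosing $t$ of the $\ell$ positions at random and replacing the edge at each by a random endpoint. Let $\pi_{e,w}$ delete from a label the colors of the dropped endpoints. This map is at most Δ-to-one. Two fixed distinct labels have the same image with probability at most $t/\ell$.

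Call a family of vectors $q_e\in\mathbb R^{\mathcal L}$, indexed by $e\in E^\ell$, *consistent* if two linear conditions hold:

- each $q_e$ is supported on labels that satisfy all $\ell$ edges;
- summing $q_e$ over the fibers of $\pi_{e,w}$ gives a vector $q_w$ that depends only on $w$.

Let $\Omega=E^\ell\times\Xi^{\mathcal L}$. A consistent family defines the mean-zero function $(e,\xi)\mapsto\langle q_e,\xi\rangle$, whose squared norm is $\mathbb E_e\|q_e\|^2$. Let Λ be the orthogonal projection onto the space of these functions.

Take independent copies $\tau_1,\dots,\tau_\ell$ of the coloring in Lemma 7(b). Let $\tau(e)$ be the label that uses $\tau_i$ at position $i$. Put $F(e,\xi)=\xi_{\tau(e)}$, and let $H$ take the value in $\{e^{\varepsilon/2},-e^{-\varepsilon/2}\}$ with the sign of $F$. Define
$$\Sigma(\omega,\omega')=\mathbb EF(\omega)F(\omega'),\qquad\Omega_0=\{\omega:\ |\mathbb EF(\omega)|\le\delta,\ \|\Sigma(\omega,\cdot)\|\le\delta\}.$$
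Each expectation involves at most four vertices for each $\tau_i$. So Lemma 7(b) computes $\Sigma$ and $\Omega_0$ in polynomial time.

*Proof of Proposition 6. Two-valued decomposition.* We have $\|F\|=1$, $\Lambda F=F$ and $|F-H|\le\delta$. This gives the three conditions on points of $\Omega_0$. For an independent copy $F'$, the inner product $\langle F,F'\rangle=\Pr_e[\tau(e)=\tau'(e)]$ lies in $[0,1]$ and has mean at most $2^{-\ell}$. Therefore
$$\mathbb E_\omega(\mathbb EF(\omega))^2=\mathbb E\langle F,F'\rangle\le2^{-\ell},\qquad\mathbb E_\omega\|\Sigma(\omega,\cdot)\|^2=\mathbb E\langle F,F'\rangle^2\le2^{-\ell}.$$
So the complement of $\Omega_0$ has measure at most $2^{1-\ell}/\delta^2$. Since $|F|\le y$, we get $\mathbb E\langle1_{\Omega_0}F,\Lambda F\rangle\ge1-\delta$ for large $\ell$.

*Gaussian tails.* Let $\Psi$ be unsatisfiable, and let $q$ be a consistent family with $\mathbb E_e\|q_e\|^2\le1$. Call $e$ *heavy* if $\|q_e\|_\infty>\beta$. We claim that at most a $\delta^2$ fraction of the tuples are heavy.

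Suppose not. By Markov's inequality, at least a $\delta^2/2$ fraction are heavy and have $\|q_e\|^2\le2/\delta^2$. Fix such an $e$, and a label $\sigma_e$ with $|q_e(\sigma_e)|>\beta$. The set
$$B_e=\{\sigma:|q_e(\sigma)|\ge\beta/(4\Delta)\}$$
has at most $32\Delta^2/(\delta\beta)^2$ elements. For large $\ell$, the map $\pi_{e,w}$ is therefore injective on $B_e$ with probability at least $1/2$ over $w$.

When it is injective, each coordinate of $q_w$ is within $\beta/4$ of the value of $q_e$ at its preimage in $B_e$, or within $\beta/4$ of zero if it has no such preimage. So the list of coordinates with $|q_w|\ge\beta/2$ contains $\pi_{e,w}(\sigma_e)$ and has at most $32/(\delta\beta)^2$ entries.

Let the first player answer $\sigma_e$, and let the second answer a random entry of the list of $w$. They win with probability at least
$$\frac{\delta^2}2\cdot\frac12\cdot\frac{\delta^2\beta^2}{32}=\frac{\delta^4\beta^2}{128}.$$
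Fixing the best choice of the $t$ positions and of the edges at the other positions gives an equally good strategy for the $t$-fold repetition. This contradiction proves the claim.

By Cauchy–Schwarz, heavy tuples contribute at most δ to $\mathbb E(\langle q_e,\xi\rangle-a)_+$. Applying (8) to the other tuples, and then Lemma 11, gives
$$\mathbb E(\langle q_e,\xi\rangle-a)_+\le\mathbb E(\|q_e\|g-a)_++2\delta\le\mathbb E(g-a)_++2\delta .\qquad∎$$

## 4 Error of efficient protocols via simulation

Theorem 2 is about computing the optimal error. A protocol might still hope to achieve that error without knowing its value. We now rule this out. A *general-purpose protocol* is a single randomized algorithm that, given $K$ and $n$, carries out an ε-LDP protocol on $K$. Its total running time, over the clients and the server, must be polynomial in $n$ and the length of $K$.

**Corollary.** *Fix $\varepsilon,\eta>0$. Assume randomized ETH or, if $\varepsilon\le3/2$, only that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every general-purpose protocol there are arbitrarily large domains $K\subset\mathbb R^d$ on which its worst-case error, for some $n=O(d^3)$, is at least $\rho(\varepsilon)-\eta$ times that of an unbiased one-round ε-LDP protocol.*

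*Proof.* Suppose not. Given $\Psi$, construct $K$ by Theorem 4 and let $n=\lceil d^3/\delta^4\rceil$. The distribution of Lemma 3 is defined from the computed vectors $s_\omega$, so it can be sampled efficiently to any inverse-polynomial accuracy.

Simulate the protocol on datasets from this distribution, and project each output onto the ball of radius δ about the origin. The projection preserves privacy, does not increase the error, and makes the error bounded. Polynomially many runs therefore estimate $n\,\mathbb E\|\hat\mu-\mu\|^2$ to within δ with high probability.

If $\Psi$ is unsatisfiable, this quantity is at least $1/a^2-O(\delta)$. If $\Psi$ is satisfiable and large, it is at most
$$(\rho-\eta)\big(1/b^2+O(\delta)\big)=1/a^2-\eta/b^2+O(\delta).$$
For small δ this decides $\Psi$. The running time is $2^{\tilde O(\sqrt m)}$ with Proposition 5, and polynomial with Proposition 6. ∎

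## A Parameters of PrivUnitG

Let φ be the standard normal density, let $\bar\Phi(t)=\Pr[g>t]$, and put $Z=1+\lambda\bar\Phi(a)$. On a unit vector $u\in\mathbb R^k$, the randomizer draws $X$ with density
$$\big(1+\lambda\,1\{\langle X,u\rangle>a\}\big)/Z$$
relative to $N(0,I_k)$, and returns $X/a$. The normalizer does not depend on $u$, so this is ε-LDP.

Since $\mathbb E(g-a)_+=\varphi(a)-a\bar\Phi(a)$, equation (2) says that $\lambda\varphi(a)=aZ$. Hence
$$\mathbb E\langle X,u\rangle=\frac{\lambda\varphi(a)}Z=a,\qquad\mathbb E\langle X,u\rangle^2=1+\frac{a\lambda\varphi(a)}Z=1+a^2 .$$
The component of $X$ orthogonal to $u$ is an independent standard Gaussian. So $X/a$ has mean $u$ and covariance $I/a^2$.

## B Helper lemmas

### B.1 Proof of Lemma 3

Let $t=\sigma/(L\sqrt d)$. Draw $\theta\in[-t,t]^d$ with density $w(\theta)=\prod_jt^{-1}\cos^2(\pi\theta_j/2t)$. Then $|\langle\theta,s_\omega\rangle|\le\sigma$, and
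$$\mathbb E\|\nabla\log w\|^2=d\pi^2/t^2=(\pi dL/\sigma)^2.$$
Let $P$ be the law of ω. Draw $\omega_1,\dots,\omega_n$ independently from $P_\theta(\omega)=P(\omega)(1+\langle\theta,s_\omega\rangle)$, and give user $i$ the vector $v_{\omega_i}$. This is the distribution in the statement. As a function of θ, the population mean $\mu_\theta=\mathbb E_{P_\theta}v_\omega$ has divergence α.

By (1), the transcript has density $p_\theta(\mathcal T)=\prod_i\mathbb E_{P_\theta}f_i(\mathcal T,v_\omega)$. Its score is $\sum_iS_i$, where
$$S_i=\frac{\mathbb E_P[f_i(\mathcal T,v_\omega)s_\omega]}{\mathbb E_{P_\theta}f_i(\mathcal T,v_\omega)}=\mathbb E[\tilde s_i\mid\mathcal T,\theta],\qquad\tilde s_i=\frac{s_{\omega_i}}{1+\langle\theta,s_{\omega_i}\rangle}.$$
Rescaling $f_i$ to take values in $[1,e^\varepsilon]$ and using (4) gives $\|S_i\|\le\kappa/(1-\sigma)$.

Given θ, the $\tilde s_i$ are independent and centered. By the product form (1), they remain independent given $\mathcal T$ as well. So $\mathbb E[S_i\mid\theta]=0$, and for $i\ne j$,
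$$\mathbb E[\langle S_i,S_j\rangle\mid\theta]=\mathbb E[\langle\tilde s_i,\tilde s_j\rangle\mid\theta]=0.$$
The joint score $S=\nabla_\theta\log(w(\theta)p_\theta(\mathcal T))$ therefore satisfies
$$\mathbb E\|S\|^2\le n\kappa^2/(1-\sigma)^2+(\pi dL/\sigma)^2 .$$

We may assume that the risk is finite and that the server's coins are part of $\mathcal T$. Since $w$ vanishes on the boundary of the cube, integration by parts in θ gives $\mathbb E\langle\hat\mu-\mu_\theta,S\rangle=\alpha$. Cauchy–Schwarz then gives
$$\big(\mathbb E\|\hat\mu-\mu_\theta\|^2\big)^{1/2}\ge\alpha\big/\big(\mathbb E\|S\|^2\big)^{1/2}.$$
Finally, $\mathbb E\|\mu-\mu_\theta\|^2\le r(K)^2/n$, and the triangle inequality gives the stated bound. Letting $n\to\infty$ and then $\sigma\to0$ gives the bound on $\mathsf{OPT}$. ∎

### B.2 Two facts about Gaussians

**Lemma 10.** *For fixed $R$, one can construct in time $\operatorname{poly}(N)$ a multiset in $\mathbb Q^N$ whose moments of degree at most $R$ are those of $N(0,I_N)$.*

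*Proof.* The point $(\mathbb Eg,\dots,\mathbb Eg^R)$ lies in the interior of the convex hull of the curve $(t,\dots,t^R)$. Otherwise a nonzero nonnegative polynomial would have Gaussian mean zero. So this point is a convex combination of finitely many points of the curve with rational $t$. The weights can be taken rational, since they solve a rational linear system.

Thus a rational function of a uniform element of some fixed finite set matches the first $R$ moments of $g$. Here "rational" refers to the values of the function. Identify the finite set with a product of prime fields. For each factor, evaluate a random polynomial of degree less than $R$ at $N$ points of an extension field of size $O(N)$, and keep one coordinate of each value. This gives $N$ uniform elements of the set that are $R$-wise independent, on a sample space of size $\operatorname{poly}(N)$. A monomial of degree at most $R$ involves at most $R$ of them. ∎

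**Lemma 11.** *Let $\varepsilon\le3/2$. If $X\ge0$ is independent of $g$ and $\mathbb EX\le1$, then $\mathbb E(\sqrt X\,g-a)_+\le\mathbb E(g-a)_+$.*

*Proof.* We use the values $\varphi(0.6)=0.3332\ldots$ and $\bar\Phi(0.6)=0.2742\ldots$, and the bound $\lambda<3.49$. They give $\lambda\,\mathbb E(g-0.6)_+<0.6$, so $a<0.6$. The function
$$t\,\bar\Phi(t)/\varphi(t)=\int_0^\infty e^{-u-u^2/(2t^2)}\,du$$
is increasing for $t>0$ and is below $1/2$ at $t=0.6$. Hence $a\bar\Phi(a)\le\varphi(a)/2$.

Let $\psi(s)=\mathbb E(\sqrt s\,g-a)_+$. Then $\psi'(s)=\varphi(a/\sqrt s)/(2\sqrt s)$, so ψ is convex on $[0,a^2]$ and concave on $[a^2,\infty)$. Its tangent line at $s=1$ therefore lies above ψ on $[a^2,\infty)$. At $s=0$ the tangent has value
$$\psi(1)-\psi'(1)=\varphi(a)/2-a\bar\Phi(a)\ge0=\psi(0).$$
By convexity, it also lies above ψ on $[0,a^2]$. Since its slope is positive,
$$\mathbb E\psi(X)\le\psi(1)+\psi'(1)(\mathbb EX-1)\le\psi(1).\qquad∎$$
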